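# Exact Minimax Power and Optimal Component Weights for Testing Conditional Distributions at Arbitrary Frequency and Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a conditional distribution model can be tested when its functional form may be wrong in an arbitrary bounded way. No smoothness is imposed on the alternative and no limit on the number of covariates. Outside a nowhere dense set of parameter values, every smooth response family behaves in one of two ways: all departures of larger order than $n^{-1/4}$ are detectable, or some departures of fixed size defeat every test. In the first case, under square integrability of likelihood ratios, we obtain the exact asymptotic minimax power. It is attained by weighted sums of conditional principal components, with weights given by a quadratic program. We also obtain the exact minimax power over Hölder classes of smoothness $s<d/4$ in dimension $d$. For the normal linear model with unknown constant variance, departures bounded by $M$ have the sharp detection threshold $M\sqrt{\log\log n/(2\log n)}$.

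## 1. Introduction

A likelihood-based regression model has two ingredients. One is a family $\{P_a\}$ of laws for the response, such as the normal, Poisson or Weibull family. The other is a functional form that ties the parameter $a$ to the covariates. This paper maintains the first and tests the second. Given i.i.d. copies of $(Y,X)$ with $Y\mid X\sim P_{\eta(X)}$, the hypothesis is
$$H_0:\ \eta\in\mathcal N,$$
where $\mathcal N$ is typically a parametric class $\{\eta_\theta\}$.

The omnibus tests of Andrews (1997) and Bierens and Wang (2012) are consistent against each fixed alternative, but are weak against oscillating ones. Extending Durbin and Knott (1972), Cui and Li (2024) decompose the underlying process into conditional principal components. Their aim is to handle high-frequency alternatives and high-dimensional covariates together. They select components in a learning sample and combine them with equal weights in a testing sample, and they leave the optimal weights open.

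Their simulations contain a suggestive pattern. With fifteen covariates, 300 observations and a mean perturbed by $5\cos(k\beta^\top X)$, their five-component test rejects with frequency 0.216, 0.238 and 0.244 for $k=3,4,5$. The omnibus tests stay near or below the level. Power that does not decay with the frequency points to a mechanism other than smoothing. An oscillation too fast to resolve acts on the response as a random parameter, and the resulting mixture may have the wrong shape. This raises three questions. When does the shape reveal every error in the functional form? How much power can it supply? Which weights extract that power?

We give four results.

1. **A dichotomy for general response families** (Proposition 1 and Theorem 1). Either one statistic measures the misspecification at every frequency and in every dimension, or no test has worst-case power above its level.
2. **The exact minimax power and the optimal weights** (Theorem 2). At distance $cn^{-1/4}$ the best worst-case power among all tests is asymptotically $\Phi(c^2/\sqrt V-z_\alpha)$, where $V$ comes from a quadratic program in the component weights.
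3. **The exact minimax power for Hölder alternatives with $s<d/4$** (Theorem 3). It is governed by a curvature of the response family and does not depend on $s$.
4. **A sharp threshold for the normal linear model** (Theorem 4), the model behind the simulations just described.

In mean regression, the minimax separation rate for $s\ge d/4$ is $n^{-2s/(4s+d)}$; see Ingster and Suslina (2003) and Guerre and Lavergne (2002). The latter give the lower bound $n^{-1/4}$ for $s<d/4$. For normal errors of known variance, a chi-square test attains $n^{-1/4}$ without smoothness (Baraud, 2002). The same rate appears in Hitomi, Iwasawa and Nishiyama (2020) and, for confidence balls, in Li (1989). Kotekal and Kundu (2023) use normality to detect arbitrary heteroskedasticity, while Barber (2020) proves an impossibility result for binary regression. These results concern particular models. Theorems 1–3 cover general families, and Theorems 2–4 identify constants as well as rates.

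Our statistics are related to tests for neglected heterogeneity (White, 1982; Cox, 1983; Chesher, 1984), whose known optimality is local and concerns random parameters (Gu, 2016). The role of second derivatives in mixtures is due to Chen (1995) and Ho and Nguyen (2016). Le et al. (2026) show that differential equations in the parameters destroy identifiability of infinite mixtures. Our density argument adapts the idea of Straszewicz's (1935) theorem. The duality is in the spirit of Goldenshluger, Juditsky and Nemirovski (2015). The logarithmic order in Theorem 4 is the one found by Kotekal (2024) for variance estimation with bounded means, and Gaussian quadrature is used for related lower bounds by Wu and Yang (2020). The contribution of Theorem 4 is the exact threshold.

Section 2 introduces the statistic and the dichotomy. Section 3 derives the optimal weights and the minimax power. Section 4 treats standard models, and Section 5 concludes. Proofs are in the Appendix.

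## 2. Tests based on Weighted Components

### 2.1 The testing problem

Let $\{P_a:a\in H\}$ be laws on $\mathbb R$, discrete or continuous, with $H\subset\mathbb R^k$ open. Fix a compact convex set $K\subset H$ and a compact set $K_0\subset\operatorname{int}K$. The covariate $X$ has an atomless law $Q$ on an arbitrary measurable space $\mathcal X$. For functions on $\mathcal X$, $\|\cdot\|$ is the $L^2(Q)$ norm.

The null class $\mathcal N$ is any nonempty set of measurable maps $\mathcal X\to K_0$ that is totally bounded in $L^2(Q)$. The alternatives are **all** measurable maps $\eta:\mathcal X\to K$. Put $\operatorname{dist}(\eta)=\inf_{\eta_0\in\mathcal N}\|\eta-\eta_0\|$. The minimax power at distance $\rho$ is
$$\beta_n(\rho)=\sup_\varphi\ \inf_{\operatorname{dist}(\eta)\ge\rho}\mathbb E_\eta\varphi ,$$
where the supremum is over tests of level $\alpha\in(0,1)$ based on $n$ observations. Write $z_\alpha=\Phi^{-1}(1-\alpha)$. Unless stated otherwise, $\mathcal X$, $Q$ and $\mathcal N$ may change with $n$.

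Let $\mathcal D$ be the span of the constants and the smooth compactly supported functions on $\mathbb R$. Write $u_\psi(a)=P_a\psi=\int\psi\,dP_a$ and $P_\mu=\int P_b\,\mu(db)$. We use the following assumptions.

**(A1).** The map $a\mapsto P_a$ is one-to-one. For each $\psi\in\mathcal D$, $u_\psi$ is twice continuously differentiable. At each $a$, the gradients $\nabla u_\psi(a)$, $\psi\in\mathcal D$, span $\mathbb R^k$.

**(A2).** There is an estimator $\hat\eta\in\mathcal N$, computed from the first $m=o(n)$ observations, such that $n^{1/4}\|\hat\eta-\eta_0\|\to0$ in probability under $\eta_0$, uniformly over $\eta_0\in\mathcal N$.

**(A3).** The $P_a$ have positive densities $p_a$ with respect to a $\sigma$-finite measure $\nu$. The map $(a,b)\mapsto p_b/\sqrt{p_a}\in L^2(\nu)$ is twice continuously differentiable on a neighborhood of $K_0\times K$.

Assumption (A2) asks for no accuracy under the alternative. It holds with $m=\lceil n^{2/3}\rceil$ for a Lipschitz parametric class with a uniformly root-$n$ consistent estimator. It also allows null classes of growing dimension. Assumption (A3) is used only for exact constants.

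### 2.2 Certificates

Call $\psi\in\mathcal D$ a *certificate* at $a\in\operatorname{int}K$ if
$$P_a\psi=0,\qquad P_b\psi\ge|b-a|^2\quad\text{for all }b\in K. \tag{2.1}$$
The mean of a certificate increases whichever way the parameter moves. Errors at different covariate values therefore cannot cancel, however fast they oscillate.

Let $\mathcal E$ be the set of points that have a certificate. Let $\mathcal M$ be the set of $a\in\operatorname{int}K$ such that $P_a=P_\mu$ for some probability measure $\mu\ne\delta_a$ on $K$. Integrating (2.1) shows that these sets are disjoint. Together they cover all but a nowhere dense set.

**Proposition 1.** *Under (A1), $\mathcal E$ is open, and every point of $\operatorname{int}K$ outside the closure of $\mathcal E$ belongs to $\mathcal M$. If $K_0\subset\mathcal E$, there are certificates $\psi_a$, $a\in K_0$, jointly measurable in $(a,y)$, and a constant $B$ such that*
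$$|\psi_a|\le B,\qquad |b-a|^2\le P_b\psi_a\le B|b-a|^2\quad (a\in K_0,\ b\in K). \tag{2.2}$$

### 2.3 Which models can be tested

Let $N=n-m$ and $\Psi_i=\psi_{\hat\eta(X_i)}(Y_i)$ for $i>m$. Define
$$\bar\Psi=\frac1N\sum_{i>m}\Psi_i,\qquad Z_n=\frac{\sum_{i>m}\Psi_i}{\big(\sum_{i>m}\Psi_i^2\big)^{1/2}}, \tag{2.3}$$
with $0/0=0$.

**Theorem 1.** *Assume (A1).*

*(i) Suppose $K_0\subset\mathcal E$, and let $\hat\eta$ be any $K_0$-valued estimator based on the first $m$ observations. For every $\eta$ and $\gamma\in(0,1)$, with probability at least $1-\gamma$,*
$$\|\eta-\hat\eta\|^2-r_N\le\bar\Psi\le B\|\eta-\hat\eta\|^2+r_N,\qquad r_N=B\sqrt{2\log(2/\gamma)/N}.$$
*If (A2) also holds, then $\beta_n(\rho_n)\to1$ whenever $n^{1/4}\rho_n\to\infty$.*

*(ii) Suppose $Q(\eta_0(X)\in\mathcal M)>0$ for some $\eta_0\in\mathcal N$. Then there is $\rho_0>0$, depending only on the family, $K$ and the law of $\eta_0(X)$, such that $\beta_n(\rho_0)=\alpha$ at every sample size.*

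Part (i) also gives a finite-sample upper confidence bound, $\bar\Psi+r_N$, for the squared error of any fitted functional form. The constant $B$ does not depend on the covariates.

## 3. Optimal Component Weights

### 3.1 The exact minimax power

For $a\in\mathcal E$, let
$$v(a)=\inf\{P_a\psi^2:\ \psi\text{ is a certificate at }a\}.$$
Under (A3) and for $a\in K_0$, Lemma 2 in the Appendix shows that the infimum is unchanged if $\psi$ ranges over $L^2(P_a)$. It is then attained by a unique $\psi_a^*$.

Suppose $P_a$ has a continuous distribution function $F(\cdot\mid a)$. The conditional principal components of Cui and Li (2024) are
$$g_j(y,a)=\sqrt2\cos\big(j\pi F(y\mid a)\big),\qquad j\ge1 .$$
They form an orthonormal basis of the centered functions in $L^2(P_a)$. Hence $\psi_a^*=\sum_jw_j(a)g_j(\cdot,a)$, where the weights solve
$$v(a)=\min_w\sum_jw_j^2\quad\text{subject to}\quad\sum_jw_j\,P_bg_j(\cdot,a)\ge|b-a|^2\ \text{ for all }b\in K. \tag{3.1}$$
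For a discrete response, the same program applies with any orthonormal basis. It involves only the family and $K$, so it can be solved before seeing the data.

**Theorem 2.** *Assume (A1)–(A3) and $K_0\subset\mathcal E$. Let $V=\sup_{\eta_0\in\mathcal N}\mathbb E\,v(\eta_0(X))$. For every $c>0$,*
$$\beta_n(cn^{-1/4})=\Phi\Big(\frac{c^2}{\sqrt V}-z_\alpha\Big)+o(1). \tag{3.2}$$
*For every $\epsilon>0$, the certificates in (2.2) can be chosen with $P_a\psi_a^2\le(1+\epsilon)v(a)$. The test that rejects when $Z_n>z_\alpha$ then has asymptotic size $\alpha$. For every $c$, its worst-case power at distance $cn^{-1/4}$ is at least the right side of (3.2) with $(1+\epsilon)V$ in place of $V$.*

The bound (3.2) covers all tests, including those that select or reweight components using the data. In this minimax sense, (3.1) solves the weighting problem. The optimal weights depend on the fitted parameter, and the optimal statistic is linear and one-sided. It needs no bootstrap, and a vanishing fraction of the sample suffices for learning.

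### 3.2 Smooth alternatives

The least favorable alternatives in Theorem 2 are rough. For smooth alternatives only the local geometry of the family matters. Let **(A3′)** be (A3) with differentiability required only near $\{(a,a):a\in K_0\}$. Define the curvature
$$\kappa(a)=\min_{S,\,w}\left\|\frac{\tfrac12\operatorname{tr}(S\nabla^2p_a)+w^\top\nabla p_a}{p_a}\right\|_{L^2(P_a)}, \tag{3.3}$$
where $S$ ranges over positive semidefinite matrices of trace one and $w$ over $\mathbb R^k$. Let $\beta_n^{s,L}$ be the minimax power when the alternatives must also have Hölder norm $\|\eta\|_{C^s}\le L$.

**Theorem 3.** *Let $\mathcal X=[0,1]^d$, $Q$ and $\mathcal N$ be fixed, and let $Q$ have a density bounded away from zero and infinity. Let $0<s<d/4$. Suppose $\mathcal N$ is bounded in $C^{s'}$ for some $s'>s$, and its members have $C^s$ norm at most $L/2$. Assume (A1), (A2), (A3′) and $\kappa>0$ on $K_0$. Then, for every $c>0$,*
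$$\beta_n^{s,L}(cn^{-1/4})\to\Phi\Big(\frac{c^2}{\sqrt{V_0}}-z_\alpha\Big),\qquad V_0=\sup_{\eta_0\in\mathcal N}\mathbb E\,\kappa(\eta_0(X))^{-2}.$$

The limit involves neither $s$ nor $L$. The test in the proof uses (2.3) with an approximation to the minimizer in (3.3), divided by $\kappa(a)^2$. It is a one-sided information matrix test, supplemented by finitely many conditional moment checks against distant alternatives.

## 4. Applications to Standard Models

### 4.1 Exponential families

**Proposition 2.** *Let $p_a=\exp(a^\top T-A(a))$ be a minimal exponential family, with $H$ the interior of the natural parameter space. Suppose that*
$$T^\top ST+w^\top T\ \text{ is }\nu\text{-a.e. constant for some }w\text{ and some }S\succeq0,\ S\ne0. \tag{4.1}$$
*Then $\mathcal M=\operatorname{int}K$ for every $K$. If (4.1) fails, then $\kappa>0$ everywhere. Both conclusions hold in any smooth reparametrization.*

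Condition (4.1) says that the sufficient statistic lies on a convex quadric. It holds for logit and probit models, for the hurdle Poisson family, and for the normal family with mean and variance both free. In these models Theorem 1(ii) applies: no choice of components or weights gives power uniformly over frequencies.

The condition fails for the Poisson, gamma and beta families. The beta family shows that Theorems 1 and 3 can give very different answers. The law $\mathrm{Beta}(a_1,a_2)$ is a mixture of $\mathrm{Beta}(a_1+1,a_2)$ and $\mathrm{Beta}(a_1,a_2+1)$. So for large $K$ some rough alternatives of fixed size are undetectable, while an arbitrarily small Hölder exponent restores the rate $n^{-1/4}$.

The optimal certificate is explicit for the families of Morris (1982), which have mean $a$ and variance $\Sigma(a)=q_0+q_1a+q_2a^2$. If $q_2>-1$ and (A3) holds, then
$$\psi_a^*(y)=\frac{(y-a)^2-\Sigma'(a)(y-a)-\Sigma(a)}{1+q_2},\qquad v(a)=\frac{2\Sigma(a)^2}{1+q_2}.$$
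Indeed, this function has mean exactly $(b-a)^2$ under $P_b$ and is proportional to $\partial_a^2p_a/p_a$. Every certificate has inner product at least 2 with $\partial_a^2p_a/p_a$, so the Cauchy–Schwarz inequality gives optimality.

For Poisson regression, (A3) holds for every $K$, and $\psi_a^*(y)=(y-a)^2-y$ is the overdispersion score of Dean and Lawless (1989). Bounded approximations of this score thus approach the minimax power among all tests of functional form, with $V=2\sup_{\eta_0}\mathbb E\,\eta_0(X)^2$.

### 4.2 Duration models

**Proposition 3.** *For the logistic and extreme value location-scale families, $\mathcal E=\operatorname{int}K$ for every $K$.*

Theorem 1(i) therefore covers log-logistic and Weibull regression, with arbitrary bounded misspecification of both parameters.

### 4.3 The normal linear model

If the variance is known to be constant, the normal model falls between the two cases of Theorem 1. Let $X\in\mathbb R^d$ have a fixed atomless law with bounded support. Put $\tilde X=(1,X^\top)^\top$ and assume $\mathbb E\tilde X\tilde X^\top$ is nonsingular. Consider
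$$Y=\tilde X^\top\theta+\Delta(X)+\sigma\varepsilon,\qquad \mathbb E[\tilde X\Delta(X)]=0,\qquad|\Delta|\le M,$$
where $\varepsilon\sim N(0,1)$ is independent of $X$. Both $\theta$ and $\sigma\in[\sigma_-,\sigma_+]$ are unknown, with $0<\sigma_-<\sigma_+$. Let $\beta_n^{\mathrm{lin}}(\rho)$ be the minimax power for testing $\Delta=0$ against $\|\Delta\|\ge\rho$.

**Theorem 4.** *Let $\rho_n^*=M\sqrt{\log\log n/(2\log n)}$. Then $\beta_n^{\mathrm{lin}}(c\rho_n^*)\to1$ if $c>1$, and $\beta_n^{\mathrm{lin}}(c\rho_n^*)\to\alpha$ if $0<c<1$.*

The test that reaches the threshold examines about $\log n/\log\log n$ Hermite components of the residuals. It does not use $M$.

## 5. Conclusion

Whether a functional form can be tested at every frequency and in every dimension depends on whether the fitted response laws are mixtures of other members of their family. When certificates exist, the program (3.1) gives both the optimal component weights and the best attainable worst-case power.

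The guarantees assume that the response family is correct. We have not determined the rates on the nowhere dense set left by Proposition 1. Nuisance parameters that stay constant under the alternative are treated sharply only in the normal linear model.

## Appendix A. Proofs

Throughout, $C$ denotes a constant that does not depend on $n$ and may change from line to line.

**Proof of Proposition 1:**

*A correction operator.* Fix $a_0\in\operatorname{int}K$. By (A1), there is $\phi\in\mathcal D^k$ such that $a\mapsto P_a\phi$ has an invertible Jacobian $D(a)$ on a closed ball $U\subset\operatorname{int}K$ around $a_0$. Put $t_a=D(a)^{-1}(\phi-P_a\phi)$. Then
$$|P_bt_a-(b-a)|\le C|b-a|^2\qquad(a\in U,\ b\in K). \tag{A.1}$$
Define $\Pi_a\psi=\psi-u_\psi(a)-\nabla u_\psi(a)^\top t_a$. The function $b\mapsto P_b\Pi_a\psi$ and its gradient vanish at $a$. Since $K$ is convex, Taylor's formula with integral remainder gives
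$$P_b\Pi_a\psi=(b-a)^\top G(a,b)(b-a), \tag{A.2}$$
with $G$ continuous on $U\times K$.

*Openness.* Let $\psi$ be a certificate at $a_0$. Then $\nabla u_\psi(a_0)=0$, so $\Pi_{a_0}\psi=\psi$ and $G(a_0,a_0)\succeq I$. Fix $\epsilon\in(0,1)$. We claim that $(1-\epsilon)^{-1}\Pi_a\psi$ is a certificate at every $a$ near $a_0$.

Otherwise there are $a_l\to a_0$ and $b_l\to b$ in $K$, with $(b_l-a_l)/|b_l-a_l|\to e$, such that $e^\top G(a_0,b)e\le1-\epsilon$. If $b\neq a_0$, this contradicts (2.1). If $b=a_0$, it contradicts $G(a_0,a_0)\succeq I$.

Hence $\mathcal E$ is open. Since $\mathcal D$ is an algebra, $P_a(\Pi_a\psi)^2$ is continuous in $a$, so $v$ is upper semicontinuous. If $K_0\subset\mathcal E$, cover $K_0$ by finitely many such neighborhoods and use the first one containing $a$. The resulting $\psi_a$ lie in a bounded subset of a finite-dimensional subspace of $\mathcal D$, and (A.2) gives (2.2).

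*Density.* Let $a_0\notin\mathcal M$, and let $K_r=\{b\in K:|b-a_0|\ge r\}$ for small $r>0$. The mixtures $P_\mu$ with $\mu$ supported on $K_r$ form a convex set that is compact for pointwise convergence on $\mathcal D$. This set omits $P_{a_0}$. By the Hahn–Banach theorem, some $\psi\in\mathcal D$ has $\min_{K_r}u_\psi>u_\psi(a_0)$.

Rescale $\psi$ so that $u_\psi(b)-2|b-a_0|^2>u_\psi(a_0)$ on $K_r$. A minimizer $a_1$ of $u_\psi(b)-2|b-a_0|^2$ over $K$ then satisfies $|a_1-a_0|<r$, and
$$u_\psi(b)-u_\psi(a_1)\ge2|b-a_1|^2+4(a_1-a_0)^\top(b-a_1)\qquad(b\in K).$$
By (A.1), the function $\psi-u_\psi(a_1)-4(a_1-a_0)^\top t_{a_1}$ has mean at least $(2-4Cr)|b-a_1|^2$ under $P_b$, and mean zero under $P_{a_1}$. For small $r$ it is a certificate at $a_1$. Letting $r\to0$ shows that $a_0$ is in the closure of $\mathcal E$. ∎

The next lemma shows that deterministic alternatives can imitate any mixture.

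**Lemma 1.** *Let $x\mapsto\mu_x$ be a Markov kernel into $K$, and let $\rho^2<\int\operatorname{tr}\operatorname{Var}(\mu_x)\,Q(dx)$. For every test $\varphi$, the quantity $\inf_{\operatorname{dist}(\eta)\ge\rho}\mathbb E_\eta\varphi$ is at most the power of $\varphi$ under i.i.d. sampling from $Q(dx)P_{\mu_x}(dy)$.*

*Proof.* Take a measurable $\Gamma$ with $\Gamma(x,U)\sim\mu_x$ when $U$ is uniform on $[0,1]$. Partition $\mathcal X$ into $J$ cells of mass $1/J$. On cell $j$ set $\eta(x)=\Gamma(x,U_j)$, with independent uniforms $U_j$.

With probability at least $1-n^2/J$, the $X_i$ fall in distinct cells. Given such covariates, the $Y_i$ are independent with laws $P_{\mu_{X_i}}$. So the average power over $\eta$ is within $n^2/J$ of the power under the mixture.

For fixed $g\in\mathcal N$, $\|\eta-g\|^2$ is a sum of $J$ independent terms bounded by $C/J$. Its mean is at least $\int\operatorname{tr}\operatorname{Var}(\mu_x)\,dQ$. Chebyshev's inequality on a finite net of $\mathcal N$ shows that $\operatorname{dist}(\eta)\ge\rho$ with probability tending to one as $J\to\infty$. Let $J\to\infty$ with $n$ fixed. ∎

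**Proof of Theorem 1:**

(i) Given the learning sample, the $\Psi_i$ are i.i.d. and bounded by $B$. By (2.2), their mean lies between $\|\eta-\hat\eta\|^2$ and $B\|\eta-\hat\eta\|^2$. Hoeffding's inequality gives the display.

Under (A2), reject when $\bar\Psi>\rho_n^2/2$. The size tends to zero. The power tends to one because $\hat\eta\in\mathcal N$ implies $\|\eta-\hat\eta\|\ge\operatorname{dist}(\eta)$.

(ii) The correspondence $a\mapsto\{\mu:P_\mu=P_a\}$ has a closed graph and nonempty weakly compact values. The measurable maximum theorem (Aliprantis and Border, 2006, Chapter 18) gives a measurable selection $\mu^a$ that maximizes $\operatorname{tr}\operatorname{Var}(\mu)$. Since $a\mapsto P_a$ is one-to-one, this maximum is positive at an interior point exactly when the point is in $\mathcal M$.

Apply Lemma 1 with $\mu_x=\mu^{\eta_0(x)}$. The mixture is the null law, so $\beta_n(\rho_0)\le\alpha$ for some $\rho_0>0$. The constant test attains $\alpha$. ∎

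For finitely supported $\mu\ne\delta_a$ on $K$, put
$$\Lambda_a(\mu)=\int|b-a|^2\mu(db),\qquad\chi_a(\mu)=\|dP_\mu/dP_a-1\|_{L^2(P_a)}.$$

**Lemma 2.** *Assume (A1) and (A3). Let $a\in K_0$, and suppose some $\psi\in L^2(P_a)$ satisfies (2.1). Then $a\in\mathcal E$, there is a unique solution $\psi_a^*$ of (2.1) with least norm, and*
$$v(a)=P_a(\psi_a^*)^2=\sup_\mu\Lambda_a(\mu)^2/\chi_a(\mu)^2 .$$
*If $K_0\subset\mathcal E$, then $v$ is positive and continuous on $K_0$.*

*Proof.* Work in $L^2(P_a)$. Let $\mathcal C$ be the convex hull of the functions $(p_b/p_a-1)/|b-a|^2$, $b\in K\setminus\{a\}$. Its elements are exactly the functions $(dP_\mu/dP_a-1)/\Lambda_a(\mu)$. Let $\ell$ be the point of least norm in its closure.

A centered $\psi$ satisfies (2.1) if and only if $\langle\psi,f\rangle\ge1$ for all $f\in\mathcal C$. This forces $\ell\ne0$ and $\|\psi\|\ge1/\|\ell\|$. By the projection theorem, $\psi_a^*=\ell/\|\ell\|^2$ satisfies (2.1). It attains the bound, and it is the only function that does.

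By (A3), $\Pi_a$ extends to a bounded operator on $L^2(P_a)$ with $|P_b\Pi_af|\le C\|f\|\,|b-a|^2$. Also $\Pi_a\psi_a^*=\psi_a^*$. Choose $\psi\in\mathcal D$ within $\epsilon$ of $\psi_a^*$. Then $(1-C\epsilon)^{-1}\Pi_a\psi$ is a certificate, and its norm tends to $\|\psi_a^*\|$ as $\epsilon\to0$. This proves the formula.

The formula shows that $v$ is positive and lower semicontinuous. Upper semicontinuity was shown in the proof of Proposition 1. ∎

**Lemma 3.** *Assume (A3′), and let $\eta_0$ take values in $K_0$. Consider i.i.d. sampling with conditional density $p_a+n^{-1/2}f_x\sqrt{p_a}$, where $a=\eta_0(x)$. Suppose the $f_x$ lie within $o(1)$ of a fixed compact subset of $L^2(\nu)$, uniformly in $x$. Put $\sigma_n^2=\int\|f_x\|_{L^2(\nu)}^2\,dQ$. Then every test of level $\alpha$ at $\eta_0$ has power at most $\Phi(\sigma_n-z_\alpha)+o(1)$.*

*Proof.* Let $f_l\to f$ in $L^2(\nu)$, $a_l\to a$ in $K_0$ and $R_l\to\infty$. Passing to a.e. convergent subsequences and using $p_a>0$, we get $\int f_l^2\,\mathbf 1\{|f_l|>R_l\sqrt{p_{a_l}}\}\,d\nu\to0$.

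By compactness, the centered variables $\zeta_i=n^{-1/2}f_{X_i}(Y_i)/\sqrt{p_{\eta_0(X_i)}(Y_i)}$ therefore satisfy Lindeberg's condition under $\eta_0$. Along any subsequence with $\sigma_n\to\sigma$, the log likelihood ratio $\sum_i\log(1+\zeta_i)$ converges in law to $N(-\sigma^2/2,\sigma^2)$. The Neyman–Pearson lemma and Le Cam's third lemma give the bound. ∎

**Proof of Theorem 2:**

*Attainability.* Since $v$ is positive and continuous, the finite cover in Proposition 1 can be chosen so that $P_a\psi_a^2\le(1+\epsilon)v(a)$. By (A1), $|P_b\psi_a^2-P_a\psi_a^2|\le C|b-a|$.

Condition on the learning sample and put $\delta=\|\eta-\hat\eta\|$. The bounded i.i.d. variables $\Psi_i$ have mean $\lambda\in[\delta^2,B\delta^2]$ and second moment $W+O(\delta)$, where
$$W=\int P_{\hat\eta(x)}\psi_{\hat\eta(x)}^2\,Q(dx)\in\big[\min_{K_0}v,\ (1+\epsilon)V\big].$$
If $\delta\le n^{-1/8}$, the Berry–Esseen theorem and Chebyshev's inequality show that the rejection probability is
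$$\Phi\big(\sqrt N\lambda/\sqrt W-z_\alpha\big)+o(1),$$
uniformly. If $\delta>n^{-1/8}$, it tends to one uniformly, since the denominator of $Z_n$ is at most $B\sqrt N$.

Under the null, (A2) gives $\sqrt N\lambda\to0$ in probability. Under the alternative, $\lambda\ge c^2n^{-1/2}$. This proves the claims about the test. Running it at a nominal level $\alpha'<\alpha$ gives exact level $\alpha$ for large $n$. Letting $\alpha'\uparrow\alpha$ and $\epsilon\downarrow0$ gives "$\ge$" in (3.2).

*Optimality.* By Lemma 2 and a finite cover of $K_0$, there is a measurable map $a\mapsto\mu^a$ with finitely many values such that $\chi_a=\chi_a(\mu^a)$ is bounded away from zero and, with $\Lambda_a=\Lambda_a(\mu^a)$,
$$\Lambda_a^2/\chi_a^2\ge(1-\epsilon)v(a).$$
Choose $\eta_0\in\mathcal N$ with $W:=\mathbb E[\Lambda_{\eta_0(X)}^2/\chi_{\eta_0(X)}^2]\ge(1-2\epsilon)V$. For $c'>c$ and $a=\eta_0(x)$, set
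$$\mu_x=(1-\pi_a)\delta_a+\pi_a\mu^a,\qquad\pi_a=\frac{c'^2\Lambda_a}{\sqrt n\,\chi_a^2W}.$$
Then $\operatorname{tr}\operatorname{Var}(\mu_x)=\pi_a\Lambda_a-O(1/n)$, which integrates to $c'^2n^{-1/2}-O(1/n)$. So Lemma 1 applies with $\rho=cn^{-1/4}$ for large $n$.

Lemma 3 applies to the mixture, with $\sigma_n^2=n\,\mathbb E[\pi^2_{\eta_0(X)}\chi^2_{\eta_0(X)}]=c'^4/W$. Letting $c'\downarrow c$ and $\epsilon\downarrow0$ gives "$\le$" in (3.2). ∎

**Proof of Theorem 3:**

By (A1), the coordinates of $\nabla p_a$ are linearly independent. Hence the minimizing $w$ in (3.3) is bounded on $K_0$, and $\kappa$ is continuous there.

*Attainability.* The functions inside the norm in (3.3) form a closed convex set. Let $\ell$ be its point of least norm. Then $\psi^*=\ell/\kappa(a)^2$ has inner product at least one with every member of the set. Equivalently, $\nabla u_{\psi^*}(a)=0$ and $\nabla^2u_{\psi^*}(a)\succeq2I$.

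Approximating as in Lemma 2 and rescaling, we get $\psi\in\mathcal D$ with zero mean, zero gradient, Hessian strictly above $2I$, and $P_a\psi^2<(1+\epsilon)\kappa(a)^{-2}$. It is a certificate relative to a small ball around $a$.

The openness argument and a finite cover now give $\delta_0>0$ and uniformly bounded $\psi_a$, $a\in K_0$, such that

- $P_a\psi_a^2\le(1+\epsilon)\kappa(a)^{-2}$;
- $|P_b\psi_a|\le B|b-a|^2$ for all $b\in K$;
- $P_b\psi_a\ge|b-a|^2$ when $|b-a|\le\delta_0$.

As in Theorem 2, the test based on $Z_n$ has asymptotic size $\alpha$. On the event $\|\eta-\hat\eta\|_\infty\le\delta_0$, it has the required conditional power with $(1+\epsilon)V_0$ in place of $V_0$.

Consider the pairs $(\eta,g)$ of $K$-valued functions with $C^s$ norms at most $L$ and $\|\eta-g\|_\infty\ge\delta_0$. By the Arzelà–Ascoli theorem, their closure in the uniform norm is compact. For each pair in the closure, there are a continuous $f$ on $\mathcal X$ and $\phi\in\mathcal D$ with
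$$\mathbb E\,f(X)\big(P_{\eta(X)}\phi-P_{g(X)}\phi\big)>1.$$
By compactness, finitely many $(f_l,\phi_l)$ serve all pairs. Reject also when
$$\max_l\ N^{-1}\sum_{i>m}f_l(X_i)\big(\phi_l(Y_i)-P_{\hat\eta(X_i)}\phi_l\big)>1/2 .$$
This adds $o(1)$ to the size, and its power tends to one on the event $\|\eta-\hat\eta\|_\infty>\delta_0$. Conclude as in Theorem 2.

*Optimality: the prior.* Fix $\eta_0\in\mathcal N$ and $c'>c$, and put $W=\mathbb E\,\kappa(\eta_0(X))^{-2}$. Let $J=\lfloor n^\gamma\rfloor$, where
$$\max\{1/d,\ 1/(4s')\}<\gamma<1/(4s).$$
Divide $\mathcal X$ into $J^d$ equal cubes. Let $\omega$ be a smooth $[0,1]$-valued function, compactly supported in $(0,1)^d$ and equal to one outside a set of volume $\epsilon$. Let $\omega_I$ be its rescaling to the cube $I$.

Let $a_I$ be the value of $\eta_0$ at the center of $I$, and let $(S_I,w_I)$ attain $\kappa(a_I)$. Draw independent vectors $\xi_I$ uniformly from the list $\pm\sqrt k\,S_I^{1/2}e_j$, $j\le k$. They have mean zero and covariance $S_I$. On $I$, set
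$$\eta=\eta_0+r^2w_I+r\xi_I,\qquad r=\frac{c'n^{-1/4}\,\omega_I}{\kappa(a_I)\sqrt W}.$$
Then $\|\eta-\eta_0\|_{C^s}=O(n^{-1/4}J^s)\to0$, so $\eta$ is $K$-valued and in the Hölder ball for large $n$.

*Separation.* Let $\zeta$ equal $r\xi_I$ on each cube $I$. By Chebyshev's inequality, $\|\zeta\|^2\ge(1-C\epsilon)c'^2n^{-1/2}$ with probability tending to one.

For fixed $g$, the function $\eta-\zeta-g$ is nonrandom. If $e$ is a unit vector in its direction, then $\|\eta-g\|^2\ge\|\zeta\|^2-\langle\zeta,e\rangle^2$. The contribution of $I$ to $\langle\zeta,e\rangle$ is centered and bounded by $Cn^{-1/4}J^{-d/2}\|e\mathbf 1_I\|$. Hoeffding's inequality gives
$$\mathbb P\big(|\langle\zeta,e\rangle|>\epsilon n^{-1/4}\big)\le2\exp(-\epsilon^2J^d/C).$$
The class $\mathcal N$ has an $\epsilon n^{-1/4}$-net of log cardinality $O(n^{d/(4s')})=o(J^d)$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). For small $\epsilon$, a union bound shows that $\operatorname{dist}(\eta)\ge cn^{-1/4}$ with probability tending to one.

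*Reduction to an i.i.d. mixture.* Let $\bar p_x$ be the prior mean of $p_{\eta(x)}$, let $\bar{\mathbb P}=Q(dx)\bar p_x(y)\nu(dy)$, and let $L_\xi=p_{\eta(x)}/\bar p_x$. We have $L_\xi\le2k$. By (A3′) and convexity, the squared Hellinger distance between $p_{\eta(x)}$ and $\bar p_x$ is $O(n^{-1/2})$. Hence $\int(L_\xi-1)^2\bar p_x\,d\nu\le Cn^{-1/2}$.

For an independent copy $\xi'$, put $R_I=\bar{\mathbb E}[(L_\xi-1)(L_{\xi'}-1)\mathbf 1_I]$. These variables are independent, centered and bounded by $Cn^{-1/2}J^{-d}$. The prior-averaged likelihood ratio with respect to $\bar{\mathbb P}^n$ has second moment
$$\mathbb E\Big(1+\sum_IR_I\Big)^n\le\prod_I\mathbb E\,e^{nR_I}\le\exp(Cn/J^d)\to1 .$$
So the prior-averaged law of the data is within $o(1)$ of $\bar{\mathbb P}^n$ in total variation.

Finally, for $x\in I$ and $a=\eta_0(x)$, Taylor's formula gives
$$\frac{\bar p_x-p_a}{\sqrt{p_a}}=r^2\,\frac{\tfrac12\operatorname{tr}(S_I\nabla^2p_a)+w_I^\top\nabla p_a}{\sqrt{p_a}}+o(n^{-1/2})$$
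in $L^2(\nu)$, uniformly in $x$. Lemma 3 applies with $\sigma_n^2\le c'^4/W+o(1)$. Let $c'\downarrow c$ and take the supremum of $W$ over $\eta_0$. ∎

**Proof of Proposition 2:**

Assumptions (A1) and (A3′) are standard for minimal exponential families. With $\tau=\nabla A(a)$, the function inside the norm in (3.3) equals
$$\tfrac12T^\top ST+(w-S\tau)^\top T$$
minus its mean. So $\kappa(a)=0$ if and only if (4.1) holds, and (4.1) does not involve $a$. By the chain rule, the vanishing of $\kappa$ is invariant under smooth reparametrization.

If $\kappa(a)=0$, a certificate $\psi$ at $a$ would give
$$0=\tfrac12\operatorname{tr}\big(S\nabla^2u_\psi(a)\big)+w^\top\nabla u_\psi(a)\ge1.$$
So (4.1) implies $\mathcal E=\emptyset$, and Proposition 1 gives $\mathcal M=\operatorname{int}K$. ∎

**Proof of Proposition 3:**

Both families satisfy (A1). After a reflection if necessary, the standardized distribution function is $F(y)=\sum_{j\ge1}c_je^{jy}$ for $y<0$, with every $c_j\ne0$.

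A mixture representation over a compact set reads $F(y)=\mathbb E\,F(Ry+U)$, with $U$ and $\log R$ bounded. By uniqueness of Laplace transforms,
$$\sum_jc_j\delta_j=\sum_jc_j\,\mathbb E\big[e^{jU}\delta_{jR}\big].$$
Suppose $R$ is not an integer with positive probability, and let $r_0$ be its essential infimum on that event. On $[r_0,2r_0)\setminus\mathbb N$, the left side has no mass. On the right only $j=1$ contributes, and its mass is nonzero. So $R$ is an integer almost surely.

Evaluating at a large prime $p$ gives $\mathbb E[e^{pU};R=1]=1$. Letting $p\to\infty$ yields $R=1$ and $U=0$ almost surely. Thus $\mathcal M$ is empty for every compact convex parameter set.

Let $a\in\operatorname{int}K$, and let $K'\subset H$ be compact and convex with $K\subset\operatorname{int}K'$. By Proposition 1, there are points $a'$ arbitrarily near $a$ with a certificate $\psi$ relative to $K'$. Let $\ell$ be the increasing affine map, with slope $\lambda$, that carries $P_a$ to $P_{a'}$. It carries $P_b$ to $P_{b'}$ with $b'-a'=\lambda(b-a)$. If $a'$ is close enough to $a$, then $b'\in K'$ for all $b\in K$. So $\lambda^{-2}\psi\circ\ell$ is a certificate at $a$. ∎

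**Proof of Theorem 4:**

Let $h_j$ be the orthonormal Hermite polynomials for $N(0,1)$. We use the classical facts
$$xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1},\qquad h_j'=\sqrt j\,h_{j-1},\qquad|h_j(x)|\le2e^{x^2/4},$$
$$\mathbb E\,h_j\big(rx+\sqrt{1-r^2}\,\varepsilon\big)=r^jh_j(x)\qquad(0\le r\le1). \tag{A.3}$$
The formula $\sqrt{j!}\,h_j(x)=\mathbb E(x+i\varepsilon)^j$ and the inequality $(2\lambda x^2)^j/j!\le e^{2\lambda x^2}$ also give, for each $\lambda>0$,
$$|h_j(x)|\le C_\lambda^{\,j}e^{\lambda x^2}. \tag{A.4}$$
Write $l_n=\log n/(2\log\log n)$. Then $\rho_n^{*2}=M^2/(4l_n)$ and $e^{Cl_n}=n^{o(1)}$.

*The case $c<1$.* Choose $c'\in(c,1)$ and $\delta>0$ with $c'^2(1+\delta)<1$. Put $t=c'^2\rho_n^{*2}$ and $J=\lceil(1+\delta)l_n\rceil$. Let $\xi$ follow the $J$-point Gauss quadrature rule for $N(0,1)$, so that $\mathbb E\,h_j(\xi)=0$ for $1\le j<2J$.

The nodes are the eigenvalues of the symmetric tridiagonal matrix with zero diagonal and off-diagonal entries $\sqrt1,\dots,\sqrt{J-1}$. Hence $|\xi|\le2\sqrt J$, and $\sqrt t\,|\xi|\le M'$ for some $M'<M$ and all large $n$.

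Take $\sigma^2=\sigma_+^2-t$. By (A.3) and Parseval's identity, the chi-square divergence of the law of $\sqrt t\,\xi+\sigma\varepsilon$ from $N(0,\sigma_+^2)$ is
$$\sum_{j\ge2J}(t/\sigma_+^2)^j\big(\mathbb E\,h_j(\xi)\big)^2\le(Ct)^{2J}=n^{-1-\delta+o(1)}.$$
So the total variation distance between the two $n$-sample laws tends to zero.

Use as regression function the random function of Lemma 1, with $\mu_x$ the law of $\sqrt t\,\xi$. As the number of cells grows, its squared norm tends to $t$ in probability. The coefficients of its projection on $\tilde X$ tend to zero in probability. Since $\tilde X$ is bounded, the residual $\Delta$ satisfies $|\Delta|\le M$ and $\|\Delta\|\ge c\rho_n^*$ with probability tending to one. As in Lemma 1, the minimax power is at most $\alpha+o(1)$.

*The case $c>1$.* Choose $\delta\in(0,1)$ with $c^2(1-\delta)>1$, and put $J=\lfloor(1-\delta)l_n\rfloor$. Let $t=\|\Delta\|^2$ and $\tau^2=\sigma^2+t$.

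On half of the sample, compute the least squares estimator $\hat\theta$ and the mean squared residual $\hat\tau^2$. Their errors for $(\theta,\tau^2)$ are $O_p(n^{-1/2})$, uniformly over the model. On the other half, let $\hat A_j$ be the average of $h_j((Y_i-\tilde X_i^\top\hat\theta)/\hat\tau)$. Reject when
$$\max_{1\le j<2J}|\hat A_j|>n^{-1/2+\delta/4}.$$

Let $A_j=\mathbb E\,h_j((\Delta(X)+\sigma\varepsilon)/\tau)$. Near $(\theta,\tau)$, the standardized residual and its parameter derivatives are bounded by $C(1+|\varepsilon|)$. By (A.4) with small $\lambda$, the summands and their parameter derivatives have second moments at most $e^{CJ}$. The mean value theorem and Chebyshev's inequality give, uniformly,
$$\max_{1\le j<2J}|\hat A_j-A_j|=O_p(n^{-1/2+o(1)}).$$
Under the null all these $A_j$ vanish, so the size tends to zero.

Now let $t\ge c^2\rho_n^{*2}$ and put $\xi=\Delta(X)/\sqrt t$. Then $|\xi|\le2\sqrt{l_n}/c\le2(1-\gamma)\sqrt J$ for some $\gamma>0$ and all large $n$. With $l=\lfloor\sqrt J\rfloor$, define
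$$p=l^{-1/2}\sum_{j=J-l}^{J-1}h_j,\qquad q(x)=\big(x-2(1-\gamma)\sqrt J\big)\,p(x)^2=\sum_{j<2J}q_jh_j(x).$$
We have $\mathbb E\,p(\varepsilon)^2=1$. The recurrence gives
$$\mathbb E\big[\varepsilon\,p(\varepsilon)^2\big]=\frac2l\sum_{j=J-l+1}^{J-1}\sqrt j=(2-o(1))\sqrt J.$$
Hence $q_0\ge1$ for large $n$. By (A.4), $|q_j|\le(\mathbb E\,q(\varepsilon)^2)^{1/2}\le e^{CJ}$.

Since $q(\xi)\le0$, we have $\sum_{1\le j<2J}q_j\,\mathbb E\,h_j(\xi)\le-1$. So $|\mathbb E\,h_j(\xi)|\ge e^{-CJ}$ for some $j$ in this range. For that $j$, (A.3) and $1\ge t/\tau^2\ge1/(C\log n)$ give
$$|A_j|=(t/\tau^2)^{j/2}\,|\mathbb E\,h_j(\xi)|\ge(C\log n)^{-J}e^{-CJ}=n^{-1/2+\delta/2-o(1)}.$$
This is of larger order than both the critical value and the estimation error. The power therefore tends to one uniformly. ∎
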